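# Exact Restructuring of Generic GELU Networks for Parallel Inference: Rearrangement Is Optimal in Work and Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained network is usually parallelized by distributing its own neurons and edges over the workers. One could instead precompute arbitrary functions of the weights, exchange coded signals, or run a different model with the same input-output map. We prove that, for GELU networks with generic weights, this freedom gains nothing in work or synchronization. We consider all exact real-number programs for a single query that are built from algebraic functions, exp, log and GELU. Additions and the network's own activations are free, and every other operation costs its number of operands. For every feedforward topology, such a program can be replaced by an assignment of the original edges to the workers, with the same number of rounds and no more work for any worker in any round. A second construction turns $H$ communicated words into at most $\min(P,\Delta+1)H$ words, at the price of $\Delta H$ extra multiplications, where $P$ is the number of workers and $\Delta$ the largest in-degree. For $L$ dense layers of width $N$ divisible by $P$, the optimal time with $R$ rounds is exactly $N^2[L-(1-1/P)\min(L,2R-1)]$, which tensor parallelism attains. We prove a weaker trade-off for dense sigmoid, tanh and SiLU networks. Approximate inference and ReLU networks are not covered.

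## 1 Introduction

When several workers execute one deep model, synchronization and data exchange can consume the time saved by sharing the arithmetic. Abdi, Rashidi, Fekri and Krishna [1] proposed to restructure the trained model with these costs in mind. Their method, RePurpose, rearranges the neurons among the workers and then prunes edges. Rearrangement preserves the function of the model, whereas pruning costs accuracy. One would therefore like to exhaust the function-preserving transformations before pruning anything.

Rearrangement appears to be a very small part of these transformations. Preprocessing a matrix halves the multiplications needed to apply it [23], and coding reduces communication in distributed computing [14]. A network might also have an equivalent form with an entirely different topology. This paper asks whether any exact restructuring can outperform the best rearrangement.

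The closest earlier work falls into three groups.

- *Scheduling a given computation.* This includes hypergraph partitioning [9], DAG scheduling [16], tensor parallelism [19], and lower bounds on communication and synchronization [4, 5, 15, 21]. Here the arithmetic operations are fixed in advance, so the results do not exclude a better algorithm for the same function.
- *Bounds for all algorithms.* Information-transfer bounds [2, 6] vanish when every worker holds the whole input. The transcendence-degree method of Motzkin and Belaga [8, Ch. 5] allows arbitrary preprocessing, and bounds total arithmetic. Brown-Cohen et al. [7] define the serial depth of a network as a minimum over equivalent circuits, but work with upper bounds because the minimum is hard to determine.
- *Rigidity.* Generic tanh networks are determined by their functions up to the obvious symmetries [10]. Differential algebra restricts the identities among exponentials [3] and those involving error functions [13, 20]. These results do not address the allocation of work.

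Unexpected restructurings do exist. As an example, take a sigmoid network with 16 inputs, three hidden neurons and one output. Appendix C gives a two-round program for it whose workloads no rearrangement can meet.

We prove that this never happens for the GELU activation [12] with generic weights, whatever the topology and the workloads (Theorem 3). The search over all exact programs thus reduces to a finite assignment problem on the graph of the network. Theorem 4 gives a corresponding statement, with some loss, for the number of communicated words. For dense networks we then find the exact trade-off between time and rounds, and lower bounds on communication that block partitioning matches in order (Theorems 5 and 6). To our knowledge, these are the first tight trade-offs for parallel inference that do not fix the algorithm.

### Notations

| Symbol | Meaning |
|---|---|
| $P$, $R$ | Numbers of workers and rounds |
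| $m_{p,r}$ | Load of worker $p$ in round $r$ |
| $T$ | Parallel time, $\sum_r\max_p m_{p,r}$ |
| $H$ | Total number of words sent |
| $\Delta$ | Largest in-degree of a neuron |
| $N$, $L$ | Width and number of weight matrices of a dense network |

The standard normal density and distribution function are $\varphi$ and $\Phi$. Unless stated otherwise, $\sigma(y)=y\Phi(y)$ is GELU. We fix an arbitrary real input point and write $\mathcal O$ and $\mathcal M$ for the holomorphic and meromorphic germs at it. The vector $\mathbf e_u$ is a standard basis vector.

## 2 Problem Statement and Our Approach

A network is a directed acyclic graph $(V,E)$ without isolated vertices. Its *inputs* have no parents, its *outputs* have no children, and its other neurons are *hidden*. An input $u$ carries a variable $x_u$. The remaining signals are

$$y_v=b_v+\sum_{uv\in E}w_{uv}x_u,\qquad x_v=\sigma(y_v)\quad(v\text{ hidden}).\tag{1}$$

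The task is to compute $y_v$ for every output $v$. We put $w_{uv}=0$ for $uv\notin E$.

The weights are *generic* if $(w_e)_{e\in E}$ are algebraically independent over $\mathbb Q$. This holds almost surely under any distribution with a density, and it remains true after edges are pruned. The biases are arbitrary.

A *program* runs on $P$ workers in $R$ bulk-synchronous rounds [22]. A pair $t=(p,r)$ of a worker and a round is a *slot*. Each input is initially held by a prescribed nonempty set of workers. In a slot, the worker applies finitely many of the following operations to values that it holds.

| Operation | Cost |
|---|---|
| Load any complex constant; add or subtract two values | $0$ |
| Produce any value algebraic over $\mathbb C(a_1,\dots,a_k)$ from $a_1,\dots,a_k$ | $k$ |
| Produce $e^a$, $\log a$ or $\sigma(a)$ from $a$ | $1$ |
| *Evaluate* a hidden neuron $v$, that is, apply $\sigma$ to a value equal to $y_v$ | $0$ |

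The *load* $m_t$ is the total cost of slot $t$. Between rounds, workers may send each other values, at one word per value and recipient. All values belong to $\mathcal O$. At the end, each output $y_v$ must be held by some worker. Thus the program need only be correct near one input point. Both its constants and its structure may depend on the weights in any way.

A program is *plain* if it only forms products $w_{uv}x_u$, assembles $y_v$ from $b_v$ and one product for each incoming edge, and evaluates neurons. Partial sums may be communicated, and several workers may repeat the same product. The load of a slot is then the number of edges assigned to it. This is what we mean by a rearrangement.

**Remark 1.** Every other GELU network with the same function, of any width or depth, yields programs in this model. The model also covers programs with the usual arithmetic that branch on comparisons. If such a program is correct on a set of positive measure, it follows one path on such a set, and that path is a program in our sense near a suitable point.

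Multiplying by a constant costs $1$, while multiplying two signals costs $2$. If the latter is charged $1$, our lower bounds on time lose at most a factor of two. Winograd's inner-product algorithm [23] shows that this loss is then unavoidable.

The proof of the main result has the following outline.

> The Gaussian integral satisfies no identity that would let a program bypass a neuron. This allows us to linearize any program into a circuit whose path sums are the original weights, with one free parameter per unit of work. A parameter may still mix information about many edges and be used by many workers. An exchange argument trades these mixed parameters for individual edges, while respecting the load and the knowledge of every slot.

## 3 From Arbitrary Programs to Rearrangements

Since $\sigma(-a)=\sigma(a)-a$, we may assume that $\sigma$ is never applied to $-y_v$ for a hidden $v$. We may also assume that no worker evaluates a neuron twice.

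Worker $p$ *obtains* a hidden neuron when it evaluates it, and obtains an output $v$ when it first holds $y_v$. It obtains its initial inputs in round 1. Let $r_p(v)$ be the round in which this happens, or $\infty$ if it never does, and let $r(v)=\min_p r_p(v)$.

View the program as a graph of values. Wires lead from operands to results, and from a sent value to its received copy. Delete the wire entering each evaluation.

- The *sources* of $u$ are the initial copies of $x_u$ if $u$ is an input, and the results of evaluating $u$ if it is hidden.
- A worker that obtains a non-input $v$ has one *site* of $v$. This is the value $y_v$ that it passes to $\sigma$ or, for an output, its first copy of $y_v$.

**Lemma 1.** *Suppose that all edge weights are nonzero and that no two non-input neurons have the same vector of incoming weights up to sign. Then the wires of any program can be labelled by elements of $\mathcal M$, with labels $\pm1$ for additions, subtractions and messages, so that for every site of $v$ and every non-output $u$,*

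$$w_{uv}=\sum_{\substack{\text{paths from a source of }u\\ \text{to this site}}}\ \prod_{\text{wires of the path}}\text{label}.\tag{2}$$

Generic weights satisfy the hypothesis. Slot $t$ has $m_t$ wires entering charged operations, and we call their labels its *parameters*.

Say that slot $(p,r)$ *knows* $u$ if $r_p(u)\le r$ or $r(u)<r$. A path changes worker only between rounds, so every slot on a path from a source of $u$ knows $u$. By (2), a slot that obtains $v$ knows all parents of $v$. In particular, every neuron is obtained by some worker.

The next lemma converts parameters into edges. In its application, $B_e$ consists of the slots that first need edge $e$, and $D_e$ of the earlier slots that could process it for them.

**Lemma 2.** *Let $(\xi_e)_{e\in E}$ be linearly independent vectors, and let $(\mathcal S_t)$ be a finite family of finite-dimensional subspaces of the same vector space. Suppose that each $e$ has index sets $D_e$ and $B_e$ with*

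$$\xi_e\in\mathcal S_s+\sum_{t\in D_e}\mathcal S_t\qquad\text{for every }s\in B_e.\tag{3}$$

*Then each $e$ can be assigned either to one member of $D_e$ or to all members of $B_e$, so that every $t$ receives at most $\dim\mathcal S_t$ elements.*

Algorithm 1 constructs the assignment. Its last step is modelled on Gale's top trading cycles [18].

> **Algorithm 1 (Exchange).** While some element is unassigned, perform the first applicable step. Quotients apply to all the vectors and subspaces.
>
> 1. If some $\mathcal S_t$ contains a vector outside the span of the unassigned $\xi_e$, take the quotient by that vector.
> 2. If an unassigned $e$ has $\mathcal S_t=0$ for all $t\in D_e$, assign it to all of $B_e$ and take the quotient by $\xi_e$.
> 3. Fix a nonzero vector $s_t$ in each nonzero $\mathcal S_t$. For each unassigned $e$, choose $\tau(e)\in D_e$ with $\mathcal S_{\tau(e)}\ne0$. Draw an arc $e\to e'$ if $\xi_{e'}$ occurs in the expansion of $s_{\tau(e)}$. On a shortest directed cycle, assign each $e$ to $\tau(e)$, and take the quotient by the corresponding vectors $s_{\tau(e)}$.

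**Theorem 3.** *Consider a GELU network of any topology with generic weights. For every program there is a plain program with the same workers, rounds, and placement of inputs and outputs, whose load in each slot is at most that of the given program.*

The loads are arbitrary, so the theorem covers heterogeneous workers as well as sensor networks with distributed inputs. It does not control the number of words. The following result does.

**Theorem 4.** *Under the same assumptions, let the given program send $H$ words. There is a plain program with the same workers, rounds, and placement of inputs and outputs such that:*

1. *its messages are activations or partial sums of at most $2H$ neurons, and amount to at most $\min(P,\Delta+1)H$ words;*
2. *apart from at most $\Delta H$ products in total, its load in each slot is at most that of the given program.*

**Remark 2.** The extra work is negligible when $\Delta H$ is small compared with $T$, which is the low-communication regime targeted in [1]. In that regime, any exact implementation yields a partition of the network, with replication allowed, that shares few neurons between workers.

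## 4 Dense Networks

A *dense* network has layers $0,\dots,L$ of $N$ neurons each, with all edges between consecutive layers. We give the whole input to every worker, which only strengthens the lower bounds. A single worker takes time $LN^2$.

### 4.1 Synchronization

**Theorem 5.** *For a dense GELU network with generic weights, and $P\ge2$ dividing $N$, the minimum time over all $R$-round programs is*

$$T=N^2\Big[L-\Big(1-\frac1P\Big)\min(L,\,2R-1)\Big].\tag{4}$$

*The lower bound holds without the divisibility assumption.*

The optimum is attained by splitting matrices alternately by their output and input neurons, as in Megatron-LM [19], and replicating the remaining layers. Thus one synchronization parallelizes two layers and no more. With $o(L)$ rounds, the speed-up is $1+o(1)$ however many workers are available.

### 4.2 Communication

**Theorem 6.** *For a dense GELU network with generic weights and $L\ge3$, every program, with any numbers of workers and rounds, satisfies the following.*

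*(a) $T\ge(L-3)N^2-8NH$.*

*(b) If $T\le(L-2)N^2/S$ with $S\ge72$, then $H\ge(L-2)N\sqrt S/250$.*

Hence, for fixed $\varepsilon>0$ and large $L$, a speed-up $S\ge1+\varepsilon$ requires $\Omega(LN\sqrt S)$ words. The usual $q\times q$ block partition, with $q$ dividing $N$, attains this order. It collects $q-1$ partial sums per neuron and sends each activation to $q-1$ other workers, so $S=q^2$ and $H\le2LN(q-1)$.

### 4.3 Other Activations

Theorem 3 fails for the sigmoid, but the need for frequent synchronization persists.

**Theorem 7.** *Consider a dense sigmoid, tanh or SiLU network with generic weights. Every program that uses only constants, additions, algebraic operations, exp and log, and so pays for its activations, satisfies*

$$T\ge(L+1-3R)\,N(N-1).$$

For comparison, one worker needs time at most $LN^2+3LN$ in this model.

## 5 Conclusion

We compared rearrangement with all exact restructurings built from algebraic functions, exp, log and GELU. For GELU networks with generic weights, the two achieve exactly the same workloads and numbers of rounds. For dense networks, tensor parallelism has optimal time for every number of rounds, and block partitioning has the optimal order of communication. Within this model, going beyond these limits requires changing the function, as pruning does.

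The results concern a single query. They do not cover approximate computation, batching, ReLU, attention or normalization layers, and we do not claim that the factor in Theorem 4 is best possible. Appendix D treats weights drawn from a large finite set.

## Appendix A. Independence of Gaussian Integrals

We use Kähler differentials. In characteristic zero, elements of a field are algebraically independent over a subfield exactly when their differentials over that subfield are linearly independent.

Let $d:\mathcal M\to\Omega=\Omega_{\mathcal M/\mathbb C}$ be the universal derivation. It obeys the chain rule for algebraic functions. For $a\in\mathcal O$, its failure to do so for $\exp$ and $\Phi$ is measured by

$$\eta(a)=e^{-a}\,d(e^a)-da,\qquad\omega(a)=d(\Phi(a))-\varphi(a)\,da.$$

Both forms vanish for constant $a$. The map $\eta$ is additive, and $\omega(-a)=-\omega(a)$. For nonconstant $a$ we have $\eta(a)\ne0$, because $a$ and $e^a$ are algebraically independent. Let $\mathcal E$ be the $\mathcal M$-span of all the $\eta(a)$. The following proof adapts the method of Ax [3].

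**Lemma 8.** *If $a_1,\dots,a_k\in\mathcal O$ are nonconstant and distinct up to sign, then the forms $\omega(a_j)$, together with the differentials of the inputs, are linearly independent modulo $\mathcal E$.*

*Proof.* Each partial derivative $\partial$ with respect to an input defines a functional on $\Omega$ that kills all $\eta(a)$ and $\omega(a)$. So the differentials of the inputs do not occur in any relation.

Write $\omega_j=\omega(a_j)$. Suppose that $\sum_jc_j\omega_j\in\mathcal E$ is a relation of minimal support, with $c_1=1$, and discard the indices outside its support. Every relation among the remaining $\omega_j$ modulo $\mathcal E$ is a multiple of this one. Put

$$\varphi_j=\varphi(a_j),\qquad\Phi_j=\Phi(a_j),\qquad\eta_j=\eta(-a_j^2/2)=d\varphi_j/\varphi_j+a_j\,da_j.$$

The Lie derivative along $\partial$ is the additive map on $\Omega$ with $\mathcal L(g\,df)=\partial g\,df+g\,d(\partial f)$. Direct calculation gives

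$$\mathcal L\eta(a)=0,\qquad\mathcal L\omega_j=(\partial\Phi_j)\,\eta_j.$$

Applying $\mathcal L$ to the relation gives $\sum_j(\partial c_j)\omega_j\in\mathcal E$. Since $\partial c_1=0$, all the $c_j$ are constants.

The form $\zeta=\sum_jc_j(\omega_j-\Phi_j\eta_j)$ lies in $\mathcal E$ and is killed by every $\mathcal L$. Its coefficients in a basis of forms $\eta(a)$ are therefore constants. Each $\eta(a)$ is closed, so

$$0=d\zeta=\sum_jc_j\,\eta_j\wedge\omega_j.\tag{5}$$

Contracting (5) with any functional $\chi$ on $\Omega$ gives $\sum_jc_j\chi(\eta_j)\omega_j\in\mathcal E$. By minimality, $\chi(\eta_j)$ does not depend on $j$. Hence all the $\eta_j$ are equal, and $a_j^2=a_1^2+\kappa_j$ for constants $\kappa_j$. These constants are distinct, and $\kappa_1=0$.

Now (5) says that $\sum_jc_j\omega_j$ is a multiple of $\eta_1$. Thus $d(\sum_jc_j\Phi_j)$ lies in the span of $da_1$ and $d\varphi_1$, so $\sum_jc_j\Phi_j$ is algebraic over $\mathbb C(a_1,\varphi_1)$. The function $s=a_1^2$ has open image. Therefore, for suitable branches on some disc,

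$$\psi(s)=\sum_jc_j\,\Phi\big(\sqrt{s+\kappa_j}\big)$$

is a root of a nonzero polynomial with coefficients in $\mathbb C[s,e^{-s/2}]$.

Continue $\psi$ along a loop that winds once around $0$ and around no other point $-\kappa_j$. The result is $\psi-(2\Phi(\sqrt s)-1)$, and it is a root of the same polynomial. So $\Phi(\sqrt s)$ is algebraic over $\mathbb C(s,e^{-s/2})$. This contradicts Liouville's theorem that $\Phi$ is not an elementary function [17]. ∎

## Appendix B. Proofs of the Main Results

### B.1 Proof of Lemma 1

We have $d(\sigma(a))=\sigma'(a)\,da+a\,\omega(a)$. For a hidden neuron $v$, this gives

$$dx_v=\sigma'(y_v)\sum_uw_{uv}\,dx_u+y_v\,\omega(y_v).\tag{6}$$

We first show, in topological order, that the hidden $y_v$ are nonconstant and distinct up to sign. Suppose this holds for the hidden neurons preceding $v$. By Lemma 8 and the triangular system (6), the $dx_u$ of these neurons and of the inputs are independent. By the hypothesis on the weights, $dy_v=\sum_uw_{uv}\,dx_u$ is then nonzero and differs from $\pm dy_{v'}$ for each preceding $v'$. This completes the induction.

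Let $\mathcal N$ be spanned by $\mathcal E$ and by those $\omega(a)$ for which $a\ne\pm y_v$ for all hidden $v$. By Lemma 8 and (6), the $dx_u$ of all non-output neurons are independent modulo $\mathcal N$. Choose an $\mathcal M$-linear map $\lambda$ on $\Omega$ with $\lambda(\mathcal N)=0$ and $\lambda(dx_u)=\mathbf e_u$.

Let $g$ be the result of an operation, other than an evaluation, with operands $a_i$. Then $dg\equiv\sum_i\theta_i\,da_i$ modulo $\mathcal N$ for some $\theta_i\in\mathcal M$. For an algebraic operation this holds exactly. For $e^a$, $\log a$ and $\sigma(a)$, the coefficient is $e^a$, $1/a$ and $\sigma'(a)$, respectively. Label the wires by these coefficients, and label messages by $1$.

The vector $\lambda(dg)$ equals $\mathbf e_u$ at a source of $u$ and vanishes at a constant. Elsewhere it is the corresponding combination of the operands' vectors. It is therefore the vector of path sums ending at $g$. At a site of $v$ it equals $\lambda(dy_v)=\sum_uw_{uv}\mathbf e_u$, which proves (2). ∎

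### B.2 Proof of Lemma 2

Condition (3) is preserved by quotients. We show that each step of Algorithm 1 keeps the unassigned $\xi_e$ independent, and lowers each $\dim\mathcal S_t$ by at least the number of elements given to $t$. Each step lowers a dimension or assigns an element, so the algorithm terminates, and the lemma follows.

In Step 1 the $\xi_e$ stay independent, because the chosen vector is outside their span. In Step 2, condition (3) gives $\xi_e\in\mathcal S_s$ for all $s\in B_e$. Each of these subspaces loses one dimension.

In Step 3, every $s_{\tau(e)}$ is a nonzero combination of the unassigned vectors. Thus every vertex has an outgoing arc, and there is a shortest cycle $e_1\to\cdots\to e_k\to e_1$, possibly a loop. A shortest cycle has no chord. Hence, among $\xi_{e_1},\dots,\xi_{e_k}$, the vector $s_{\tau(e_i)}$ involves exactly $\xi_{e_{i+1}}$, with indices taken modulo $k$.

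It follows that the indices $\tau(e_i)$ are distinct. It also follows that the vectors $s_{\tau(e_i)}$, together with the $\xi_e$ off the cycle, are independent. After the quotient, the latter remain independent, and each $\mathcal S_{\tau(e_i)}$ has lost a dimension. ∎

### B.3 Proof of Theorem 3

We now take differentials over $\mathbb Q$, written $\delta:\mathcal M\to\Omega_{\mathcal M/\mathbb Q}$. By genericity, the vectors $\xi_e=\delta w_e$ are independent. Let $\mathcal S_t$ be the span of $\delta\theta$ over the parameters $\theta$ of slot $t$. Then $\dim\mathcal S_t\le m_t$.

For $e=uv$, let $B_e$ be the set of slots that obtain $v$ in round $r(v)$. Let $D_e$ be the set of slots in rounds before $r(v)$ that know $u$. For $s\in B_e$, a path from a source of $u$ to the site of $v$ used in $s$ meets only slots of $D_e\cup\{s\}$. By (2), $w_e$ is an integer polynomial in their parameters. Applying $\delta$ gives (3).

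Assign the edges by Lemma 2. In the plain program, each slot forms its assigned products and obtains the neurons $v$ that it originally obtained in round $r(v)$. It performs these steps in topological order. All values are broadcast between rounds.

We verify in topological order that this is possible. Once $u$ has been obtained as prescribed, $x_u$ is available in every slot that knows $u$. Every slot in $D_{uv}\cup B_{uv}$ knows $u$, so the products can be formed. A slot that obtains $v$ in round $r(v)$ has all the incoming products, since each edge was assigned either to that slot or to an earlier round. Workers that originally obtained an output later receive it by broadcast. The load of slot $t$ is at most $\dim\mathcal S_t\le m_t$. ∎

### B.4 Proof of Theorem 4

Fix a worker $p$. Let it receive $H_p$ words, and let $A_p$ be the set of non-input neurons that it obtains. Split each path in (2) at the last message entering $p$, if there is one. For the matrix $\mathbf W_p$ with entries $w_{uv}$, rows $v\in A_p$ and columns $u$, this gives

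$$\mathbf W_p=\boldsymbol\Lambda+\mathbf U\mathbf Y.\tag{7}$$

Here $\boldsymbol\Lambda$ sums the paths that stay inside $p$. The $H_p$ rows of $\mathbf Y$ sum the paths from sources to received words. The $H_p$ columns of $\mathbf U$ sum the paths inside $p$ from received words to sites.

**The shared neurons.** Choose a row basis $C_p$ of $\mathbf U$ greedily, in order of increasing $r_p(v)$. Choose a column basis $Z_p$ of $\mathbf Y$ greedily, in order of decreasing $r_p(u)$. Both sets have at most $H_p$ elements. The greedy choices provide the following vectors.

- For $v\in A_p\setminus C_p$, there is $\alpha_v$ with $\alpha_v^{\mathsf T}\mathbf U=0$, such that $\alpha_v-\mathbf e_v$ is supported on $\{c\in C_p:r_p(c)\le r_p(v)\}$.
- For $u\notin Z_p$, there is $\beta_u$ with $\mathbf Y\beta_u=0$, such that $\beta_u-\mathbf e_u$ is supported on $\{u'\in Z_p:r_p(u')\ge r_p(u)\}$.

For $u\in Z_p$ put $\beta_u=\mathbf e_u$.

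**Edges into $A_p\setminus C_p$.** For such an edge $uv$, define

$$\xi_{uv}=\alpha_v^{\mathsf T}(\delta\mathbf W_p)\beta_u=\alpha_v^{\mathsf T}(\delta\boldsymbol\Lambda)\beta_u+\alpha_v^{\mathsf T}(\delta\mathbf U)\mathbf Y\beta_u.\tag{8}$$

Modulo the $\delta w_e$ of edges into $C_p$, these vectors are a unitriangular transform of the $\delta w_{uv}$. They are therefore independent.

Call slot $(p,r)$ *admissible* for $uv$ if $r\le r_p(v)$ and either $r_p(u)\le r$, or $u\in Z_p$ and $r(u)<r$. The first term on the right of (8) involves only parameters of $p$ in rounds from $r_p(u)$ to $r_p(v)$. The second term vanishes unless $u\in Z_p$. In that case it involves only paths starting at words received after round $r(u)$ and ending by round $r_p(v)$.

Thus $\xi_{uv}$ lies in the sum of the $\mathcal S_t$ over admissible slots. By independence, the slots admissible for at least one of any $k$ edges have total load at least $k$. Hall's theorem assigns every such edge to an admissible slot, with at most $m_t$ edges in slot $t$. To make these products possible, send $x_u$ to $p$ after round $r(u)$ for each $u\in Z_p$.

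**Edges into $C_p$.** If $r_p(u)\le r_p(v)$, worker $p$ forms $w_{uv}x_u$ in round $r_p(v)$. Otherwise $r(u)<r_p(v)$, and a worker that obtains $u$ in round $r(u)$ forms the product in that round. Each worker adds its contributions to $v$ and sends one word to $p$ just before round $r_p(v)$. This takes at most $\Delta$ products and $\min(P-1,\Delta)$ words for each $v\in C_p$.

Perform this construction for every $p$. By induction in topological order, each $p$ obtains each $v\in A_p$ in round $r_p(v)$. The stated bounds follow from $\sum_p|C_p|\le H$ and $\sum_p|Z_p|\le H$. ∎

### B.5 Proof of Theorem 5

**Upper bound.** Let $k=\min(L,2R-1)$. In round 1, every worker first computes layers $1,\dots,L-k$. The remaining matrices are processed two per round. Each worker computes $N/P$ neurons and multiplies their outgoing edges, and the partial sums are exchanged. A final round processes the last matrix if $k$ is odd, and only adds partial sums if $k$ is even. This uses at most $R$ rounds and time $(L-k)N^2+kN^2/P$.

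**Lower bound.** By Theorem 3, we may assume that the program is plain. Every edge is multiplied, so $T\ge LN^2/P$.

Fix a round with maximum load $m$. An edge is *new* if it is first multiplied in this round. A worker *has* $v$ if $v$ is an input, or if every edge into $v$ is multiplied in an earlier round or by this worker in this round. A worker can multiply $uv$ only if it has $u$. A worker that has $v$ also has all ancestors of $v$.

Let $a\le L-1$ be the largest index such that some worker has all of layer $a$, and call such workers *full*. Let $s$ be the number of new edges into layers up to $a$. Each full worker multiplies all of them. No worker has a neuron of layer $a+2$, so the other new edges enter layers $a+1$ and $a+2$.

Let $X$ of these other edges be multiplied by some full worker, and let $Y$ be the number of the rest. Then $X\le P(m-s)$. We claim that

$$X+2Y\le2N^2.$$

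If $a=L-1$, this follows from $X+Y\le N^2$. In general, only full workers can have neurons of layer $a+1$. So the $Y$ edges enter layer $a+1$, at neurons that no worker has. Suppose $a<L-1$ and there are $j$ such neurons. Then $Y\le jN$. None of their $jN$ outgoing edges is multiplied, so $X+Y\le2N^2-jN$. Adding the two inequalities proves the claim.

Since $P\ge2$, the number of new edges satisfies

$$s+X+Y\le m+\Big(1-\frac1P\Big)(X+2Y)\le m+\Big(1-\frac1P\Big)2N^2.$$

In the last round, every output is had by some worker. Then $a=L-1$, $Y=0$ and $X\le N^2$, so $2N^2$ can be replaced by $N^2$. Summing over the rounds gives $LN^2\le T+(1-1/P)(2R-1)N^2$. Together with $T\ge LN^2/P$, this is (4). ∎

### B.6 Proof of Theorem 6

Let $\rho_l$ be the first round in which a neuron of layer $l$ is obtained. By Lemma 1, all of layer $l-1$ is obtained by round $\rho_l$.

**Part (a).** Split the rounds greedily into consecutive epochs, each with fewer than $N/2$ words sent between its own rounds. There are at most $1+2H/N$ epochs.

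Consider an epoch with $h<N/2$ internal words that contains exactly $\rho_i,\dots,\rho_j$ among $\rho_1,\dots,\rho_L$. We show that some worker has load at least $(j-i-2)N^2-2hN$ in it. We may assume $j\ge i+3$.

All neurons of layers $i,\dots,j-1$ are obtained in this epoch, and none before it. Paths from their sources to their sites in the epoch use only internal words. Apply the argument of B.4 to these layers and rounds. Call a neuron *private* if it lies in no $C_p$ and no $Z_p$. At most $2h<N$ neurons are not private.

Suppose $p$ obtains a private neuron above layer $i$. The Hall assignment charges all $N$ incoming edges to $p$. Admissibility also forces $p$ to obtain every private parent. Starting from a private neuron of layer $j-1$, we find one worker that is charged for all private neurons of layers $i+1,\dots,j-2$. This proves the bound for the epoch. Summing over epochs,

$$T\ge\big(L-3(1+2H/N)\big)N^2-2HN=(L-3)N^2-8NH.$$

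**Part (b).** Put $m_r=\max_pm_{p,r}$. For $2\le l\le L-1$, window $l$ consists of rounds $\rho_{l-2},\dots,\rho_{l+1}$. Let $\mu_l$ be the sum of $m_r$ over this window, and let $H_l$ be the number of words sent between its rounds. We first prove

$$N^2\le3\mu_l+6\sqrt{\mu_l}\,H_l\qquad\text{whenever }\mu_l\le N^2.\tag{9}$$

Write $\mu=\mu_l$ and $\kappa=\mu/N\le\sqrt\mu$. Let $p$ send or receive $n_p$ words in the window, so that $\sum_pn_p=2H_l$.

Suppose $p$ obtains $a$ neurons of layer $l-1$, or $a$ neurons of layer $l$, within the window. By (7), their $aN$ incoming weights are integer polynomials in at most $\mu$ parameters and $n_pN$ entries of $\mathbf Y$. Comparing transcendence degrees gives $a\le n_p+\kappa$.

Let $p$ obtain $a_p$ neurons of layer $l-1$ in the window. Choose one site in the window for each neuron of layer $l$, and let $b_p$ of these belong to $p$. Then $a_p,b_p\le n_p+\kappa$ and $\sum_pb_p=N$.

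Equation (2) at the chosen sites expresses the $l$-th weight matrix as a polynomial in the parameters. Its partial derivative in a parameter $\theta$ is an outer product $\pi_\theta\lambda_\theta^{\mathsf T}$. Here $\lambda_\theta$ collects the path sums from the sources to the wire, and $\pi_\theta$ those from the wire to the sites. Since the $\delta w_e$ are independent, these outer products span a space of dimension $N^2$.

Worker $p$ contributes at most $\mu$ nonzero outer products. Their factors $\lambda_\theta$ lie in a space spanned by $a_p$ basis vectors and one vector per received word. Their factors $\pi_\theta$ lie in a space spanned by $b_p$ basis vectors and one vector per sent word. Hence

$$N^2\le\sum_p\min\{\mu,\ (a_p+n_p)(b_p+n_p)\}.$$

If $n_p\ge\kappa$, the summand is at most $\sqrt{9n_p^2\mu}=3n_p\sqrt\mu$. Otherwise it is at most $3\kappa(b_p+n_p)\le3\kappa b_p+3n_p\sqrt\mu$. Summation gives (9).

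Next, let $k_r$ be the number of layers with $\rho_l=r$. A worker that obtains a neuron of the highest such layer in round $r$ obtains all the other such layers in that slot. The weights between those layers are polynomials in the parameters of that slot, so $m_r\ge(k_r-2)N^2$. Round $r$ belongs to at most $k_r+3$ windows. Therefore

$$\sum_l\min(\mu_l,N^2)\le\sum_r\Big(5+\frac{m_r}{N^2}\Big)\min(m_r,N^2)\le6T.$$

At least half of the $L-2$ windows thus have $\mu_l\le12N^2/S\le N^2/6$. For these, (9) gives $H_l\ge N\sqrt S/(12\sqrt{12})$. Each word is counted in at most three windows, and $72\sqrt{12}<250$. ∎

## Appendix C. Extension to Sigmoid, Tanh and SiLU

### C.1 Failure of Theorem 3 for the Sigmoid

Take 16 inputs held by all workers, three fully connected hidden sigmoid neurons, and one output with incoming weights $w_1,w_2,w_3$. For $I\subseteq\{1,2,3\}$, put $y_I=\sum_{u\in I}y_u$ and $c_I=\sum_{u\notin I}w_u$. For every linear form $\ell$ in the inputs,

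$$\sum_u\frac{w_u}{1+e^{-y_u}}=\frac{\sum_Ic_I\,e^{\ell-y_I}}{\sum_Ie^{\ell-y_I}}.$$

Associate disjoint pairs of inputs with the eight sets $I$. Choose $\ell$ so that $\ell-y_I$ does not involve the pair of $I$. Each nonzero term in the fraction then costs at most 15: fourteen multiplications and one exponential, with $c_I$ absorbed into the exponent.

Separate workers compute these terms in round 1. In round 2, one worker adds and divides at cost 2. In a plain program with these loads, no worker completes a hidden neuron in round 1. All three output edges remain for round 2, which exceeds the load.

### C.2 Proof of Theorem 7

Write $\sigma(y)=f(y,e^y)$, where $f(y,z)$ is rational and depends on $z$. Its Laurent expansion at $z=0$ shows that $(z\partial_z)^kf\ne0$ for all $k$. Put $z_v=e^{y_v}$.

We use the following result of Ax [3, proof of Theorem 3]: *if $a_1,\dots,a_k\in\mathcal O$ are $\mathbb Q$-linearly independent modulo $\mathbb C$, then $\eta(a_1),\dots,\eta(a_k)$ are linearly independent over $\mathcal M$.* The differentials of the inputs are independent modulo $\mathcal E$. Hence every $\mathbb Q$-linear map $\chi:\mathcal O/\mathbb C\to\mathbb Q$ gives a $\mathbb C$-derivation $D_\chi$ of $\mathcal M$ that kills the inputs and satisfies

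$$D_\chi e^a=e^a\big(D_\chi a+\chi(a)\big).\tag{10}$$

A *combination of height $l$* is a rational linear combination of the $y_v$ whose highest layer with a nonzero coefficient is $l$. Let $\mathcal Y_l\subseteq\mathcal O/\mathbb C$ be the rational span of the $y_v$ in layers $1,\dots,l$. Let $K_l$ be the field generated over $\mathbb C$ by the inputs and the $z_v$ of these layers, and put $K_{-1}=\mathbb C$. By genericity, a combination of height $l+1$ has the form

$$g=g_0+\sum_{u\text{ in layer }l}c_ux_u,\qquad g_0\in K_{l-1},\quad c_u\in\mathbb R\setminus\{0\}.\tag{11}$$

**Step 1: independence.** We show by induction that all combinations are nonconstant and that the hidden $z_v$ are algebraically independent over $K_0$. Height 1 is clear from (11).

Suppose that combinations of height at most $l$ are nonconstant. For $v$ in these layers, choose $\chi$ equal to $1$ on $y_v$ and $0$ on their other pre-activations. Then $D_\chi z_v=z_v$, and $D_\chi$ kills every other $z_u$ in layers up to that of $v$. This triangular system proves algebraic independence through layer $l$. Equation (11) then shows that combinations of height $l+1$ are nonconstant.

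**Step 2: the effect of one synchronization.** Call a set $A$ of operations *closed* if it contains all predecessors of its members. Let $F(A)$ be the algebraic closure in $\mathcal M$ of the field generated by $K_0$ and the values in $A$. Let $\Gamma(A)\subseteq\mathcal O/\mathbb C$ be the rational span of the arguments of its exponentials and the results of its logarithms.

Induction on the operations, using (10), shows that every $D_\chi$ preserves $F(A)$. It also shows that $D_\chi$ kills $F(A)$ if $\chi$ kills $\Gamma(A)$.

Let $A_1,\dots,A_k$ be closed, and let $g\in\sum_pF(A_p)$ be a combination of height $l+1\ge2$. We claim that, for each $u$ in layer $l$,

$$y_u\in\Gamma(A_p)+\mathcal Y_{l-1}\quad\text{for some }p.\tag{12}$$

Otherwise, choose $\chi_p$ vanishing on $\Gamma(A_p)+\mathcal Y_{l-1}$ with $\chi_p(y_u)=1$. The operator $D=D_{\chi_1}\cdots D_{\chi_k}$ kills each $F(A_p)$, so $Dg=0$. But each factor kills $K_{l-1}$, so (11) gives

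$$Dg=\sum_{u'\text{ in layer }l}c_{u'}\Big(\prod_p\chi_p(y_{u'})\Big)\big((z\partial_z)^kf\big)(y_{u'},z_{u'}).$$

The term $u'=u$ depends on $z_u$, and no other term does. Thus $Dg\ne0$ by Step 1. This contradiction proves (12).

Using (12) repeatedly with $k=1$, we obtain

$$F(A)\text{ contains a combination of height }l+1\ \Longrightarrow\ \mathcal Y_l\subseteq\Gamma(A).\tag{13}$$

Let $A_{\le r}$ consist of all operations through round $r$, and let $A_{p,r}$ consist of $A_{\le r-1}$ and slot $(p,r)$. For $0\le r<R$, let $h_r$ be the largest height of a combination in $\Gamma(A_{\le r})$, or $0$ if there is none. Set $h_R=L+1$.

Whenever $h_r\ge3$, some worker $p$ satisfies $\mathcal Y_{h_r-2}\subseteq\Gamma(A_{p,r})$. For $r<R$, apply (12) to $\Gamma(A_{\le r})=\sum_p\Gamma(A_{p,r})$ and then use (13). For $r=R$, apply (13) to a worker holding an output.

**Step 3: the load of this worker.** The $y_u$ above layer $h_{r-1}$ are independent modulo $\Gamma(A_{\le r-1})+\mathcal Y_{h_{r-1}}$. Choose dual functionals $\chi_u$ vanishing on this space, and put $D_u=D_{\chi_u}$. These derivations kill all values from earlier rounds.

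For a value $g$ in slot $(p,r)$, the element $D_ug$ is a polynomial over $\mathbb Q$ in at most $m_{p,r}$ parameters, which do not depend on $u$. Indeed, an algebraic operation contributes one coefficient per operand. By (10), an operation $e^a$ or $\log a$ contributes only $e^a$ or $1/a$.

Let $u$ and $v$ lie in layers $l$ and $l+1$, where $h_{r-1}<l\le h_r-3$. Since $y_v\in\Gamma(A_{p,r})$, it is a constant plus a rational combination of values of $A_{p,r}$. Hence

$$D_uy_v=w_{uv}\,(z\partial_zf)(y_u,z_u)$$

is a polynomial over $\mathbb Q$ in those parameters. The second factor is nonzero and independent of $v$. So the field generated by the parameters contains all ratios $w_{uv}/w_{uv'}$. These contribute $N(N-1)$ algebraically independent elements for each $l$. Consequently,

$$\max_pm_{p,r}\ge(h_r-h_{r-1}-3)\,N(N-1).$$

The inequality is trivial when $h_r<3$. Summing over $r$ proves the theorem. ∎

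## Appendix D. Extension to Weights from a Finite Set

Quantized weights are not generic. A counting argument shows that Theorem 3 nearly survives for most choices from a large set, provided that the size of the program is bounded.

**Theorem 9.** *Draw the weights of a GELU network independently and uniformly from a set of $Q$ nonzero reals, and let $s\ge|V|+|E|$ and $k\ge1$. Outside an event of probability $s^{O(s)}Q^{-k}$, the following holds whenever the weights satisfy the hypothesis of Lemma 1. For every program with at most $s$ values and $s$ wires, the conclusion of Theorem 3 holds if the products on some set of fewer than $k$ edges are not charged. Charging them increases $T$ by less than $k$.*

*Proof.* There are $s^{O(s)}$ wiring diagrams with marked sources, sites, signs and parameter wires. For each diagram, equations (2) have degree at most $s$ in at most $2s$ unknown parameters and weights.

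We use three standard degree bounds [8, Ch. 8; 11]. The degrees of the irreducible components of the solution set sum to at most $s^{2s}$. Taking the closure of a coordinate projection does not increase degree. An irreducible variety of dimension $j$ and degree $D$ contains at most $DQ^j$ points of a product grid with $Q$ values per coordinate.

Thus, outside an event of the stated probability, the weight vector lies in the projection of no component whose projected dimension is at most $|E|-k$.

Given a program, evaluate the labels from Lemma 1 at a point where all are finite. This gives a complex solution of (2), on a component whose projected dimension exceeds $|E|-k$. In the function field of that component, equations (2) hold and more than $|E|-k$ weight coordinates are algebraically independent.

Apply the argument of B.3, in this field, to the corresponding edges. Assign every other edge $e$ to all slots of $B_e$. These slots belong to one round, so each such edge increases $T$ by at most one. ∎

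One may take $k=O(1+s\log s/\log Q)$. For programs of size $O(|E|)$, this is $o(|E|)$ once the number of bits per weight is large compared with $\log|E|$. The bound is asymptotic and gives no information for common 8-bit or 16-bit formats.
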